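# The Cost of Monotonic Scoring Functions: Dimension Bounds for Explainable Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) followed by a scoring function can be explained by Datalog rules when both parts are monotonic, which is usually arranged by forbidding negative weights. We ask how many embedding dimensions this restriction costs when the task is already given by a Datalog program. For every tree-like program, the conjunction of $k$ copies needs only $O(k)$ dimensions with a bilinear scoring function. With a non-negative one it needs $\rho^k$, up to a factor $O(k)$ either way, where $\rho$ is a fractional cover number of the program. For a basic example, we determine the dimension to be $\Theta(2^k/\sqrt k)$, against at most $k+1$ with negative weights. The lower bounds hold for monotonic GNNs of any depth, width and precision, and they extend to recall and ranking. Finally, we show that other monotonic scoring functions can always avoid the blow-up in dimension under max aggregation, but not under sum aggregation.

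## 1 Introduction

A common way to predict missing links in a knowledge graph is to embed each constant with a GNN and pass pairs of embeddings to a scoring function, such as the bilinear model RESCAL (Nickel, Tresp, and Kriegel 2011). All interaction between the two ends of a link goes through these embeddings, so their dimension is a basic resource.

Monotonic GNNs were introduced to make predictions explainable by Datalog rules (Tena Cucala et al. 2022; 2023). Morris, Tena Cucala, and Cuenca Grau (2025) extend this approach to scoring functions. They define *monotonically increasing* scoring functions, obtain them from many standard families by making the weights non-negative, and extract sound rules and equivalent programs from the resulting models.

There is some evidence that such restrictions are cheap. Morris et al. report competitive accuracy on benchmarks. Wałęga and Cuenca Grau (2026) prove that every GNN node classifier preserved under injective homomorphisms has an equivalent with non-negative weights. Krasnov, Bertalanič, and Fortuna (2026) show that a feature extractor can be made monotonic, preserving its neighbourhood structure, by at most doubling its dimension.

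On the other hand, monotone networks can need exponential size (Mikulincer and Reichman 2022; Hertrich and Loho 2024), and non-negative ReLU networks cannot approximate the maximum (Bakaev et al. 2025). These results do not bound the output dimension of an arbitrarily large encoder. Dimension bounds are known from sign-rank (Weller et al. 2025), which does not depend on monotonicity, and for monotone embeddings that must reflect set containment (Sarangi et al. 2025). To our knowledge, the following question has not been considered: *if a small model is already equivalent to a Datalog program, how many dimensions does it take to make its scoring function monotonic?*

**Our Contribution.** We show that the cost is exponential, and that this is the general behaviour of conjunctions.

- For *every* tree-like program, we find the exact rate at which the non-negative bilinear dimension grows under conjunction (Theorem 4). The growth is exponential unless the program tests the two ends of a link independently. With negative weights, it is at most linear.
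- For the condition "each of $k$ properties holds for at least one end", we find this dimension up to a constant factor (Theorem 5).
- Smaller models fail badly. At dimension $d$, a true link for this condition outscores on average only $O(\log d)$ of $k$ fixed false links (Corollary 8). An exponential bound holds for every monotonic family listed by Morris et al., with ReLU as activation (Corollary 9).
- Allowing *all* monotonically increasing scoring functions removes the blow-up for max GNNs (Theorem 10), but not for sum GNNs (Theorem 11).

In each separation the small model has a monotonic GNN, so the cost comes from restricting the scoring function.

## 2 Background

We follow the setting of Morris et al. We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$, use $\mathbb 1[\cdot]$ for indicators, and compare vectors coordinatewise.

**Datalog.** A dataset $D$ is a finite set of unary and binary facts. For a program $\mathcal P$, the dataset $T_{\mathcal P}(D)$ results from one application of its rules, with variables ranging over the constants of $D$.

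*Tree-like formulas* for $x$ are built from $\top$ and atoms $U(x)$ in two ways: by conjoining formulas that share only $x$, and by forming $E(x,z)\wedge\varphi$, where $\varphi$ is tree-like for $z$ and does not mention $x$. Variables other than $x$ are read existentially. A *tree-like program* is a non-empty set of rules
$$\varphi_s(x)\wedge\psi_s(y)\to R(x,y),\qquad s\in[n],$$
where $\varphi_s$ and $\psi_s$ are tree-like and share no variable. These are the inequality-free rules that Morris et al. extract from max GNNs, for a fixed head predicate $R$.

**Graph Neural Networks.** A GNN with $L$ layers assigns each constant $a$ a vector $\mathbf v^a_\ell\in\mathbb R^{\delta_\ell}$ for $0\le\ell\le L$. The vector $\mathbf v_0^a$ indicates the unary predicates of $a$, and
$$\mathbf v^a_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v^a_{\ell-1}+\sum_{E\in\mathrm{Col}}\mathbf B^E_\ell\,\mathrm{agg}_\ell\{\!\{\mathbf v^c_{\ell-1}\mid E(a,c)\in D\}\!\}\Big).$$
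Here $\mathrm{Col}$ is the set of binary predicates. In each coordinate, $\mathrm{agg}_\ell$ adds up the $k_\ell$ largest values, or all of them if there are fewer. Max GNNs have $k_\ell=1$ and sum GNNs have $k_\ell=\infty$. The GNN is *monotonic* if its matrices are non-negative and each $\sigma_\ell$ is non-decreasing and non-negative. The *embedding* of $a$ is $\mathbf v^a=\mathbf v^a_L$.

**Scoring Functions.** A scoring function $f$ of dimension $\delta_L$ and threshold $t_f$ predicts $R(a,b)$ if $f(R,\mathbf v^a,\mathbf v^b)\ge t_f$. It is *monotonically increasing* if it is non-decreasing in both vectors on non-negative inputs. It is *bilinear* if $f(R,\mathbf h,\mathbf t)=\mathbf h^\top\mathbf M_R\mathbf t$, and *non-negative bilinear* if also each $\mathbf M_R$ has non-negative entries.

A GNN and scoring function are *equivalent* to $\mathcal P$ if they predict exactly $T_{\mathcal P}(D)$ on every $D$. When we construct a model for a tree-like program, the threshold is positive and relations other than $R$ get score $0$.

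**Profiles.** The *profile* of $a$ in $D$ consists of the predicates $U$ with $U(a)\in D$ and the pairs $(E,c)$ with $E(a,c)\in D$. To *add a constant* $a$ with a given profile, we add the corresponding facts, together with $R(o,a)$ for a fresh $o$. The last fact ensures that $a$ occurs even if its profile is empty. Adding a constant changes no vector of an existing constant.

We use two standard facts (cf. Tena Cucala et al. 2023).

**Lemma 1.**
1. *For a monotonic GNN, if the profile of $a$ is contained in that of $b$ in the same dataset, then $\mathbf 0\le\mathbf v^a\le\mathbf v^b$.*
2. *For any list of tree-like formulas, a monotonic ReLU max GNN of polynomial size outputs their truth values.*

## 3 Non-Negative Scoring Functions

In this section, we bound $\dim_+(\mathcal P)$, the least dimension of a non-negative bilinear scoring function that is equivalent to $\mathcal P$ when combined with some monotonic GNN. There is no limit on the size of the GNN.

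**Conjunctions of Programs.** We consider links that must meet $k$ separate requirements of the same form.

**Definition 2.** For a tree-like program $\mathcal P$, let $\varphi^i_s$ and $\psi^i_s$ be its formulas rewritten over an $i$-th fresh copy of the predicates. The program $\mathcal P^k$ has, for each $(s_1,\dots,s_k)\in[n]^k$, the rule
$$\bigwedge_{i=1}^k\varphi^i_{s_i}(x)\wedge\bigwedge_{i=1}^k\psi^i_{s_i}(y)\to R(x,y).$$

For example, let $\mathcal C$ consist of $U(x)\to R(x,y)$ and $U(y)\to R(x,y)$. Then $\mathcal C^k$ derives $R(a,b)$ when each of $U^1,\dots,U^k$ holds for $a$ or for $b$, as when two people must have $k$ skills between them.

A monotonic GNN can output a constant $1$ in position $0$, followed by the $k$ truth values. With threshold $k$, the bilinear score
$$\sum_{i=1}^k\big(\mathbf h[i]\mathbf t[0]+\mathbf h[0]\mathbf t[i]-\mathbf h[i]\mathbf t[i]\big)$$
is then equivalent to $\mathcal C^k$, in dimension $k+1$. Alternatively, a GNN with negative weights can also output each $1-\mathbf h[i]$, and the same score becomes non-negative bilinear in dimension $2k+1$. Each restriction is thus harmless alone, and neither sign-rank nor non-negative rank can give an exponential bound.

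**Exact Growth Rate.** The cost of imposing both restrictions is determined by a linear program.

**Definition 3.** The *left type* of a constant is the set of $s$ for which it satisfies $\varphi_s$. Its *right type* is defined likewise from the $\psi_s$. Let $\Lambda$ be the set of pairs $(p,q)$ of realisable left and right types with $p\cap q\ne\emptyset$. A *rectangle* is a product set contained in $\Lambda$. The *fractional cover number* $\rho(\mathcal P)$ is the least total weight of a non-negative weighting of rectangles that covers each pair in $\Lambda$ with weight at least $1$.

We have $\rho(\mathcal P)=1$ exactly when $\Lambda$ is itself a rectangle, that is, when $\mathcal P$ tests one condition on $x$ and an independent condition on $y$. Otherwise $\rho(\mathcal P)>1$. For instance, $\rho(\mathcal C)=2$.

**Theorem 4.** *Let $\mathcal P$ be a tree-like program and $\rho=\rho(\mathcal P)$. The following hold, with constants depending only on $\mathcal P$.*
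1. *$\mathcal P^k$ is equivalent to a monotonic ReLU max GNN of size polynomial in $k$ with a bilinear scoring function of dimension $O(k)$.*
2. *$\Omega(\rho^k/k)\le\dim_+(\mathcal P^k)\le O(k\rho^k)$.*

That $\rho$ governs rectangle covers of conjunctions is due to Karchmer, Kushilevitz, and Nisan (1995), and our upper bound uses their covering argument. The main content is the lower bound. A threshold can combine many small contributions with an arbitrarily small margin, so a model need not yield a rectangle cover. The theorem shows that this freedom does not improve the rate. For our example, we can close the remaining gap.

**Theorem 5.** $\dim_+(\mathcal C^k)=\Theta(2^k/\sqrt k)$.

The proofs are in Appendices A.4 and A.5.

**Recall and Ranking.** The lower bound in Theorem 4 follows from a stronger statement about a wider class of scores.

**Definition 6.** A *unit* is a function $\phi(\alpha(\mathbf h),\beta(\mathbf t))$, where $\alpha$ and $\beta$ are non-negative, non-decreasing scalar functions, $\phi$ is non-decreasing in both arguments, and for all $s,s',t,t'\ge0$,
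$$\min\{\phi(s,t'),\phi(s',t)\}\le\tfrac12\big(\phi(s,t)+\phi(s',t')\big).\tag{1}$$

The product $\phi(s,t)=st$ satisfies (1) by the AM–GM inequality, since $st'\cdot s't=st\cdot s't'$. Hence a non-negative bilinear score $\sum_j\mathbf h[j]\,(\mathbf M_R\mathbf t)[j]$ of dimension $d$ is a sum of $d$ units. The function $\sigma(s+t)$ also satisfies (1) when $\sigma$ is convex and non-decreasing, because the smaller of $s+t'$ and $s'+t$ is at most the mean of $s+t$ and $s'+t'$. Condition (1) is a weak form of supermodularity, related to the isotonic gradients used by Bakaev et al. (2025).

**Theorem 7.** *Let $\mathcal P$ be a tree-like program with $\rho=\rho(\mathcal P)>1$. There are $K,\epsilon>0$ such that, for each $k$, there exist a dataset $D_k$, a distribution on $T_{\mathcal P^k}(D_k)$, and $O(k)$ facts outside $T_{\mathcal P^k}(D_k)$, called near misses, with the following property. For every monotonic GNN and every score that is a sum of $d\geq1$ units, a random fact from the distribution scores strictly above all near misses with probability at most*
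$$(Kdk\rho^{-k})^{\epsilon}.$$

Thus a model of subexponential dimension that rejects the near misses has exponentially small recall on this distribution.

*Proof sketch.* A near miss violates one requirement and has abundant evidence for all the others. A single unit rarely prefers a random true link to all near misses. Suppose that, for most true links, no unit does so. We show that the mean of each unit over these links is then at most its mean over the near misses: high values are controlled by counting, and (1) supplies enough low values. Means add up, so the whole score cannot prefer all these links. A conditioning step amplifies the conclusion. The full proof is in Appendices A.2 and A.3. ∎

For $\mathcal C^k$, the random true link joins a constant with a uniformly random set of properties to one with the complementary set. The $i$-th near miss joins two constants that have all properties except the $i$-th.

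**Corollary 8.** *For $\mathcal C^k$, a monotonic GNN, and a sum of $d$ units, the expected number of near misses that score strictly below the random true link is $O(\log 2d)$.*

This is tight for $4\le d\le2^k$, since a model for the first $r$ properties needs dimension at most $2^{r+1}$ and rejects $r$ near misses.

**Other Scoring Function Families.** The remaining monotonic families of Morris et al. have the same limitation.

**Corollary 9.** *Suppose that a monotonic GNN, with a scoring function restricted as by Morris et al., is equivalent to $\mathcal C^k$.*
1. *For RESCAL, DistMult, ANALOGY, HolE, TuckER, SimplE, TATEC, NAM, ConvE and HypER, the dimension is $\Omega(2^k/\sqrt k)$.*
2. *For SME, and for MLP and SLM with convex activation, the width of the scoring network is $\Omega(2^k/\sqrt k)$.*
3. *For NTN with convex activation, the dimension or the hidden width is $2^{\Omega(k)}$.*

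## 4 Monotonically Increasing Scoring Functions

The convexity assumption in Corollary 9 is needed: the score $\sum_i\min(1,\mathbf h[i]+\mathbf t[i])$ is monotonically increasing and expresses $\mathcal C^k$ in dimension $k$. In this section, we ask whether a suitable monotonically increasing scoring function always avoids the blow-up. The answer depends on the aggregation.

**Monotonic Max GNNs.** Under max aggregation, it suffices to pass all aggregated values to the scoring function.

**Theorem 10.** *Let a monotonic ReLU max GNN with layer dimensions $\delta_0,\dots,\delta_L$ and an arbitrary scoring function be equivalent to a Datalog program. Then that program is equivalent to a monotonic ReLU max GNN with a monotonically increasing scoring function of dimension $\delta_0+|\mathrm{Col}|\sum_{\ell<L}\delta_\ell$.*

The proof, in Appendix A.8, uses the fact that a maximum does not change when smaller values are added. The theorem bounds the dimension only, not the cost of evaluating the new score.

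**Monotonic Sum GNNs.** Sums lack this property, and the conclusion fails for them.

**Theorem 11.** *For each even $n\ge2$, there is a tree-like program $\mathcal Q_n$ over $2n$ unary and two binary predicates such that:*
1. *$\mathcal Q_n$ is equivalent to a two-layer monotonic ReLU sum GNN of width $O(n^2)$ with a bilinear scoring function;*
2. *every monotonic GNN with a monotonically increasing scoring function that is equivalent to $\mathcal Q_n$ has dimension at least $\frac12(9/8)^{n/2}$.*

The proof is in Appendix A.9. It builds the unique-disjointness matrix, known from extension complexity (Fiorini et al. 2012), into a Datalog program.

## 5 Conclusion

We have shown that making a scoring function monotonic can cost exponentially many dimensions, even if the GNN is monotonic and the model already has an exact explanation in Datalog. For non-negative bilinear scoring functions, this happens under conjunction for every tree-like program in which the two ends of a link interact, at a rate that we determined exactly. Under sum aggregation, there are small models for which no monotonically increasing scoring function avoids the cost.

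A limitation is that our bounds are asymptotic and use constructed datasets, so they do not predict accuracy on existing benchmarks. For general programs, a factor $O(k^2)$ also remains between the two bounds of Theorem 4. The example in Section 4 suggests testing scoring networks with saturating activations in practice.

## A Full Proofs

### A.1 Lemma 1

For the first claim, use induction on the layer. At layer $0$, it follows from the inclusion of unary predicates. At each later layer, the multisets aggregated at $a$ are contained in those aggregated at $b$, and all their entries are non-negative. Non-negative matrices and non-decreasing activations preserve the resulting inequalities.

For the second claim, use one coordinate per subformula and evaluate from the leaves upwards. A bias of $1$ computes $\top$, the expression $(u+u'-1)_+$ computes a conjunction, and max aggregation computes $E(x,z)\wedge\varphi$. ReLU can copy finished values to the next layer. ∎

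### A.2 Test Dataset Setup

Fix $\mathcal P$ with $\rho>1$. By linear programming duality, there is a probability distribution $\mu$ on $\Lambda$ that gives every rectangle mass at most $1/\rho$. Let $X$ and $Y$ be the sets of left and right types with positive marginal probability, and let $\eta$ be the least of these probabilities. Put $Z=(X\times Y)\setminus\Lambda$. Since $\rho>1$, the set $Z$ is non-empty.

Introduce a symbol $*$ that lies above all types, with distinct types incomparable. Order the tuples in $(X\cup\{*\})^k$ and $(Y\cup\{*\})^k$ coordinatewise.

**The dataset.** For each $p\in X$, choose a dataset with a constant $a_p$ of left type $p$. Do the same for the right types in $Y$. Take the disjoint union of $k$ copies of each of these datasets, writing the $i$-th copy over the $i$-th copy of the predicates.

For each $\mathbf x\in(X\cup\{*\})^k$, add a constant $a_{\mathbf x}$ whose profile is a union over the positions $i\in[k]$. If $x_i\in X$, position $i$ contributes the profile of the $i$-th copy of $a_{x_i}$. If $x_i=*$, it contributes the profiles of the $i$-th copies of all $a_p$. Add constants $b_{\mathbf y}$ in the same way. The result is $D_k$.

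Within a dataset, the profile of a constant determines which tree-like formulas it satisfies. So if $x_i\neq*$, the left type of $a_{\mathbf x}$ for the $i$-th copy of $\mathcal P$ is $x_i$, and likewise for $b_{\mathbf y}$. We identify $(\mathbf x,\mathbf y)$ with the fact $R(a_{\mathbf x},b_{\mathbf y})$.

- The random true link is drawn from $\mu^k$, so the pairs $(x_i,y_i)$ are independent with law $\mu$. It is always derived by $\mathcal P^k$.
- For $u=(i,p,q)$ with $i\in[k]$ and $(p,q)\in Z$, the near miss $(\mathbf p_u,\mathbf q_u)$ has $(p,q)$ at position $i$ and $(*,*)$ elsewhere. There are $m=k|Z|$ near misses, and none is derived.

By Lemma 1, the embeddings of $a_{\mathbf x}$ and $b_{\mathbf y}$ are non-decreasing in the tuples. Each unit therefore becomes a function
$$W(\mathbf x,\mathbf y)=\phi(h(\mathbf x),g(\mathbf y))$$
with $h,g$ non-negative and non-decreasing. We call such functions units as well. Fixing some positions to $(*,*)$ turns a unit into a unit on the remaining positions. A function *separates* a pair if its value there is strictly greater than its value at every near miss.

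**Constants.** Put $\gamma=\eta^2/6$ and $\theta=((1+\gamma)(1-\eta))^{1/|Z|}<1$. Choose an integer $r_0>|Z|$ such that $2(r+1)^2\theta^r\le1$ for all $r\ge r_0$, and put $k_0=8r_0/\eta^2$. None of these depends on $k$.

A distribution $\nu$ on the support of $\mu^k$ is *spread* if $\nu(\mathcal E)\le(1+\gamma)^t\mu^k(\mathcal E)$ for every event $\mathcal E$ that depends on $t$ positions. In particular, $\mu^k$ is spread.

### A.3 Theorem 7

We first bound what one unit can do. For sets $J'\subseteq J$ of near misses, let $\mathcal E(J',J)$ be the event that $x_i\ne p$ for all $(i,p,q)\in J'$ and $y_i\neq q$ for all $(i,p,q)\in J\setminus J'$.

**Lemma 12.** *Let $W$ be a unit and $J$ a set of $r\ge1$ near misses. The event that $W(\mathbf x,\mathbf y)$ exceeds all values of $W$ on $J$ is contained in a union of events $\mathcal E(J',J)$ whose sets $J'$ form a chain. Consequently:*
1. *it has probability at most $(r+1)\theta^r$ under any spread distribution;*
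2. *$W$ separates a pair drawn from $\mu^k$ with probability at most $(m+1)\rho^{-k}$.*

*Proof.* Given $(\mathbf x,\mathbf y)$ in the event, let $J'=\{u\in J\mid h(\mathbf p_u)<h(\mathbf x)\}$. As $\mathbf x$ varies, these sets form a chain, so there are at most $r+1$ of them.

Let $u=(i,p,q)$. If $u\in J'$, then $x_i\ne p$, as otherwise $\mathbf x\le\mathbf p_u$. If $u\in J\setminus J'$, then $h(\mathbf x)\le h(\mathbf p_u)$. Since $W$ is larger at $(\mathbf x,\mathbf y)$ than at $u$, we get $g(\mathbf y)>g(\mathbf q_u)$, so $y_i\ne q$. Thus $\mathcal E(J',J)$ holds.

The event $\mathcal E(J',J)$ depends on the $t\ge r/|Z|$ positions that occur in $J$, and it excludes a type at each of them. Its probability under a spread distribution is therefore at most $(1+\gamma)^t(1-\eta)^t\le\theta^r$.

If $J$ contains all near misses, then $\mathcal E(J',J)$ confines each position to a product subset of $X\times Y$ that avoids $Z$, hence to a rectangle. Its $\mu^k$-probability is then at most $\rho^{-k}$. ∎

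The next lemma is the main step. It shows that individual units must account for a constant fraction of what their sum separates.

**Lemma 13.** *Let $k\ge k_0$, let $A=\sum_jW_j$ be a sum of units, and let $\nu$ be a spread distribution supported on pairs that $A$ separates. Then, with $\nu$-probability greater than $\eta^2/4$, some $W_j$ separates the pair.*

*Proof.* Let $G$ be the event that no $W_j$ separates the pair. Suppose that $\nu(G)\ge1-\eta^2/4$, so in particular $\nu(G)\ge1/2$. Fix one of the units $W$, and sort the near misses so that its values on them are $w_1\le\dots\le w_m$. Put $\tau=w_{r_0}$ and $\Delta=\tau-w_1$. All expectations below are under $\nu$.

**Values above $\tau$.** For $s\ge\tau$, let $r\ge r_0$ be the number of indices $u$ with $w_u\le s$. If $r=m$, then $\nu(W>s\mid G)=0$ by the definition of $G$. If $r<m$, Lemma 12 gives
$$\nu(W>s\mid G)\le2(r+1)\theta^r\le\frac1{r+1}\le\frac{m-r}{m},$$
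where the last step uses $(m-r)(r+1)-m=r(m-r-1)\ge0$. In both cases, $\nu(W>s\mid G)$ is at most the fraction of indices with $w_u>s$. Integrating over $s\ge\tau$ gives
$$\mathbb E[(W-\tau)_+\mid G]\le\frac1m\sum_u(w_u-\tau)_+.\tag{2}$$

**Values below $\tau$.** Let $u=(i,p,q)$ be the first near miss. Since $r_0>|Z|$, some $u'=(i',p',q')$ among the first $r_0$ has $i'\ne i$. By (1), one of $W(\mathbf p_u,\mathbf q_{u'})$ and $W(\mathbf p_{u'},\mathbf q_u)$ is at most $(w_1+\tau)/2=\tau-\Delta/2$. Assume it is the former; the other case is symmetric.

By monotonicity, $W\le\tau-\Delta/2$ on the event $F$ that $x_i=p$ and $y_{i'}=q'$. We have $\mu^k(F)\ge\eta^2$, so the complement of $F$ has $\nu$-probability at most
$$(1+\gamma)^2(1-\eta^2)\le(1+\eta^2/2)(1-\eta^2)\le1-\eta^2/2.$$
Hence $\nu(F\mid G)\ge\nu(F\cap G)\ge\eta^2/4$. Since $m\ge k_0$,
$$\mathbb E[(\tau-W)_+\mid G]\ge\frac{\eta^2\Delta}{8}\ge\frac{r_0\Delta}{m}\ge\frac1m\sum_u(\tau-w_u)_+.\tag{3}$$

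**Conclusion.** Subtracting (3) from (2) gives $\mathbb E[W\mid G]\le\frac1m\sum_uw_u$. The event $G$ is the same for all units, so we can add these inequalities. It follows that $\mathbb E[A\mid G]$ is at most the mean of $A$ over the near misses. This is impossible, because $A$ separates every pair in the support of $\nu$. ∎

Theorem 7 is the following lemma applied to $D_k$. The conditioning step follows the density-restoring technique of Göös et al. (2016).

**Lemma 14.** *There are $K,\epsilon>0$, independent of $k$ and $d$, such that a sum $A$ of $d\geq1$ units separates a pair drawn from $\mu^k$ with probability at most $(Kdk\rho^{-k})^\epsilon$.*

*Proof.* Let $S$ be the set of separated pairs, and assume $\pi=\mu^k(S)>0$. Choose a largest set $T\subseteq[k]$ for which some assignment $\omega$ of positive probability to the positions in $T$ satisfies
$$\mu^k(S\mid\omega)\ge(1+\gamma)^{|T|}\pi.$$
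The empty set qualifies, so $T$ exists. Put $t=|T|$. We claim that
$$\pi\rho^{k-t}\le Kdk,\qquad\text{where }K=\max\{\rho^{k_0},\,8|Z|/\eta^2\}.\tag{4}$$

This is immediate if $k-t<k_0$. Otherwise, let $\nu$ be the law of the positions outside $T$, conditioned on $S$ and $\omega$. For an assignment $\omega'$ of positive probability to a set $I$ of these positions, the maximality of $T$ gives
$$\nu(\omega')=\mu^k(\omega')\,\frac{\mu^k(S\mid\omega,\omega')}{\mu^k(S\mid\omega)}\le(1+\gamma)^{|I|}\mu^k(\omega').$$
So $\nu$ is spread. The same identity shows that $\nu\le\mu^{k-t}/\pi$ pointwise.

Obtain $A'$ from $A$ by fixing the positions in $T$ to $(*,*)$. This can only raise scores, and every near miss for $A'$ is a near miss for $A$. Hence $A'$ separates every pair in the support of $\nu$. Lemmas 13 and 12 now give
$$\frac{\eta^2}4<\frac{d\,(k|Z|+1)\,\rho^{-(k-t)}}{\pi},$$
which implies (4).

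Finally, $(1+\gamma)^t\pi\le1$, so $\rho^{-t}\ge\pi^\lambda$ for $\lambda=\log\rho/\log(1+\gamma)$. By (4), $\pi^{1+\lambda}\le Kdk\rho^{-k}$. Take $\epsilon=1/(1+\lambda)$. ∎

### A.4 Theorem 4

**Signed weights.** For non-empty $S\subseteq[n]$, put $\varphi^i_S=\bigwedge_{s\in S}\varphi^i_s$, and define $\psi^i_S$ likewise. By Lemma 1, a monotonic ReLU max GNN of size polynomial in $k$ outputs these $2k(2^n-1)$ truth values. By inclusion–exclusion, the bilinear score
$$\sum_{i=1}^k\ \sum_{\emptyset\ne S\subseteq[n]}(-1)^{|S|+1}\,\mathbb 1[\varphi^i_S(a)]\,\mathbb 1[\psi^i_S(b)]$$
counts the copies of $\mathcal P$ in which some rule body holds for $(a,b)$. Use threshold $k$.

**Lower bound.** The bound is trivial if $\rho=1$. Otherwise, an equivalent model of dimension $d$ scores every derived fact strictly above every near miss. Theorem 7 then gives $Kdk\rho^{-k}\ge1$.

**Upper bound.** Dividing an optimal fractional cover by $\rho$ gives a distribution on rectangles. A product of $k$ independent samples contains any given element of $\Lambda^k$ with probability at least $\rho^{-k}$. Draw $N=\lceil\rho^k(1+k\ln|\Lambda|)\rceil$ such products. The expected number of uncovered elements is at most $|\Lambda|^k\exp(-N\rho^{-k})<1$. So $\Lambda^k$ is a union of $N$ sets $X_j\times Y_j$, where $X_j$ and $Y_j$ consist of tuples of left and right types.

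Define
$$h_j(a)=\sum_{\mathbf p\in X_j}\mathbb 1\Big[\bigwedge_i\varphi^i_{p_i}(a)\Big],\qquad g_j(b)=\sum_{\mathbf q\in Y_j}\mathbb 1\Big[\bigwedge_i\psi^i_{q_i}(b)\Big].$$
By Lemma 1 and one further layer, a monotonic GNN outputs these $2N$ non-negative integers. Use the score $\sum_jh_j(a)g_j(b)$ with threshold $1$.

If $R(a,b)$ is derived, the type tuples of $a$ and $b$ lie in some $X_j\times Y_j$, so the score is at least $1$. Conversely, suppose that some term is positive. Then, in each copy $i$, the types of $a$ and $b$ contain sets $p_i$ and $q_i$ that intersect, so $R(a,b)$ is derived. ∎

### A.5 Theorem 5

For $\mathcal C$, identify a type with the truth value of $U$. Then $\Lambda=\{(1,0),(0,1),(1,1)\}$. Take $\mu$ uniform on the first two pairs, so that $\rho=2$, $\eta=1/2$ and $Z=\{(0,0)\}$. Represent types $0$ and $1$ by the profiles $\emptyset$ and $\{U\}$, so that $*$ acts as $1$. The random true link is then $(S,[k]\setminus S)$ for a uniformly random $S\subseteq[k]$.

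**Lower bound.** We prove the bound for any sum of $d$ units that is equivalent to $\mathcal C^k$, with $k\geq k_0$. By Lemma 13 with $\nu=\mu^k$, more than $2^k/16$ sets $S$ give a link that some unit separates.

Identify the near misses with $[k]$. On the support of $\mu^k$, the event $\mathcal E(J',[k])$ forces $S=J'$. By Lemma 12, the sets separated by one unit therefore form a chain.

By Chebyshev's inequality, at most $2^k/36$ sets have $\big||S|-k/2\big|>3\sqrt k$. A chain contains at most $6\sqrt k+1$ of the other sets. Hence
$$d\,(6\sqrt k+1)>\Big(\frac1{16}-\frac1{36}\Big)2^k.$$

**Upper bound.** The subsets of $[k]$ can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains (de Bruijn et al. 1951). Let $N>2^k(k+1)^2$. For each chain $S_1\subset\dots\subset S_r$, define two features of a constant's set of properties:
$$h(S)=\sum_{j}N^{j}\,\mathbb 1[S_j\subseteq S],\qquad g(T)=\sum_{l}N^{-l}\,\mathbb 1[\,[k]\setminus S_l\subseteq T\,].$$
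A monotonic GNN outputs these, as before. Let the score be the sum of $h(S)g(T)$ over all chains, with threshold $1$.

If $S\cup T=[k]$, then $S=S_j$ in some chain, and the term with $l=j$ contributes $1$. If $S\cup T\ne[k]$, every non-zero term has $j<l$, so the score is at most $2^k(k+1)^2/N<1$. The dimension is $2\binom{k}{\lfloor k/2\rfloor}=O(2^k/\sqrt k)$. ∎

### A.6 Corollary 8

Sort the near misses by score. A link that outscores at least $r$ of them outscores the first $r$. It continues to do so when all other positions are set to $(*,*)$. By Lemma 14 on the remaining $r$ positions, this has probability at most $\min\{1,(Kdr2^{-r})^\epsilon\}$. The expectation is at most the sum of these bounds over $r\ge1$. Since $r2^{-r}\le2\cdot2^{-r/2}$, this sum is $O(\log 2d)$. ∎

### A.7 Corollary 9

**Sums of units.** We use the definitions of the families in the appendix of Morris et al. Weights other than biases are non-negative, and the subnetworks of a score have non-negative, non-decreasing outputs. Let $d$ be the dimension.

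- RESCAL, DistMult, ANALOGY, HolE, TuckER and SimplE are non-negative bilinear, so they have $d$ units.
- TATEC adds one linear term in each argument, so it has $d+2$ units.
- NAM, ConvE and HypER have the form $\sum_{j\le d}\alpha_j(\mathbf h)\,\mathbf t[j]$, so they have $d$ units.
- SME is an inner product of two network outputs, with one unit per output coordinate.
- MLP and SLM are sums of terms $w_j\,\sigma(\alpha_j(\mathbf h)+\beta_j(\mathbf t)+b_j)$ with $w_j\ge0$. For convex $\sigma$, each hidden neuron is a unit.

The first two claims now follow from the lower bound in Appendix A.5.

**NTN.** With hidden width $H$, the score is $\sum_{j\le H}V_j$, where $V_j=\sigma_j(B_j)$. Each $\sigma_j$ is convex and non-decreasing, and each $B_j$ is a sum of $d+2$ product units. We use the test dataset of Appendix A.5, with $k\ge8$ and $r=\lfloor k/8\rfloor$.

For each $j$, sort the positions by the value of $B_j$ at their near misses. Let $i_j$ be the first position and $I_j$ the next $r$. Let $\tau_j$ be the value of $V_j$ at the last near miss in $I_j$, and write its value at the near miss $i_j$ as $\tau_j-\Delta_j$. At most $r$ near misses have value below $\tau_j$, so the mean of $V_j$ over the near misses is at least $\tau_j-\Delta_j/8$.

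Given the random true link and $s,t\in\{0,1\}$, keep the positions in $I_j$, put $(s,t)$ at $i_j$, and put $(1,1)$ elsewhere. Denote the resulting values by $B_j^{st}$ and $V_j^{st}$. By Lemma 14, applied to $B_j$ on the positions $I_j$,
$$\Pr[V_j^{11}>\tau_j]\le\xi,\qquad\text{where }\xi=(K(d+2)r2^{-r})^\epsilon.$$
Suppose that $H\xi\le1/4$. Then the event $G$ that $V_j^{11}\le\tau_j$ for all $j$ has probability at least $3/4$. By monotonicity, $V_j\le\tau_j$ on $G$, and $V^{00}_j\le\tau_j-\Delta_j$ always.

Each product unit contributes a product of two non-negative increments to $B_j^{00}+B_j^{11}-B_j^{10}-B_j^{01}$, so this quantity is non-negative. As $\sigma_j$ is convex and non-decreasing, on $G$ we get
$$\min\{V_j^{10},V_j^{01}\}\le\tfrac12(V_j^{00}+V_j^{11})\le\tau_j-\Delta_j/2.$$
With ties broken in a fixed way, the minimising choice depends only on the positions in $I_j$. Position $i_j$ of the link makes that choice with probability $1/2$, and hence with probability at least $1/4$ given $G$. In that case, $V_j\le\tau_j-\Delta_j/2$ by monotonicity.

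Thus $\mathbb E[V_j\mid G]\le\tau_j-\Delta_j/8$. Summing over $j$ shows that some true link scores no more than the mean of the near misses, which contradicts equivalence. So $H\xi>1/4$, and therefore $\max\{H,d\}=2^{\Omega(k)}$. ∎

### A.8 Theorem 10

The *trace* of a constant consists of its initial vector and all vectors aggregated at it, for each layer and binary predicate. The trace has the stated dimension and determines the embedding. A monotonic ReLU max GNN outputs it by running the original GNN and copying these non-negative values into extra coordinates, keeping only those coordinates in the last layer.

For each relation $R$, set $f'(R,\mathbf h,\mathbf t)=1$ if the original model predicts, on some dataset, a fact $R(a,b)$ whose constants have traces at most $\mathbf h$ and $\mathbf t$, respectively. Set it to $0$ otherwise, and use threshold $1$. Then $f'$ is monotonically increasing, and every original prediction is kept.

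Conversely, suppose that the original model predicts $R(a,b)$ on $D$, and that $a',b'$ in $D'$ have traces at least those of $a,b$. We must show that it predicts $R(a',b')$ on $D'$.

In the disjoint union of $D$ and $D'$, add constants $c$ and $e$ with the profiles of $a$ and $b$. They have the traces of $a$ and $b$, so $R(c,e)$ is predicted. Now enlarge their profiles by those of $a'$ and $b'$. This only adds facts, and the model is equivalent to a Datalog program, so $R(c,e)$ is still predicted.

No vector of a constant of $D$ or $D'$ has changed. The trace of $c$ is therefore the coordinatewise maximum of the traces of $a$ and $a'$, which is the trace of $a'$. Likewise, $e$ has the trace of $b'$. Since traces determine embeddings, $R(a',b')$ is predicted on $D'$. ∎

### A.9 Theorem 11

We use the following result.

**Proposition 15** (Kaibel and Weltge 2015, proof of Theorem 1). *Let $\mathcal A$ and $\mathcal B$ be families of subsets of $[n]$ such that $|P\cap Q|\ne1$ for all $P\in\mathcal A$ and $Q\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^n$ pairs of disjoint sets.*

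**The program.** Use unary predicates $U_1,\dots,U_{2n}$ and binary predicates $E,R$. For $S,T\subseteq[2n]$, put $e(S)=(|S|-n+1)_+$ and $e'(S)=(|S|-n)_+$, and define
$$\kappa(S,T)=e(S)e(T)\big(1-|S\cap T\cap[n]|\big)^2+e'(S)e(T)+e(S)e'(T).$$
This is a non-negative integer. If it is positive, then $|S|,|T|\ge n$, and strictly enlarging either set makes one of the last two terms positive. So positivity is preserved under enlarging $S$ and $T$.

For each pair with $\kappa(S,T)>0$, let $\mathcal Q_n$ contain the rule
$$E(x,z)\wedge\bigwedge_{i\in S}U_i(z)\wedge\bigwedge_{i\in T}U_i(y)\to R(x,y).$$
Write $S_c=\{i\mid U_i(c)\in D\}$. Then $\mathcal Q_n$ derives $R(a,b)$ exactly when
$$\sum_{c\,:\,E(a,c)\in D}\kappa(S_c,S_b)\ge1.\tag{5}$$

**The small model.** The first layer computes $e$, $e'$ and, for $i,l\in[n]$,
$$e_{il}(S)=\Big(|S|-n+1+(n+1)\big(\mathbb 1[i\in S]+\mathbb 1[l\in S]-2\big)\Big)_+=e(S)\,\mathbb 1[i,l\in S].$$
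All weights other than biases are non-negative. The second layer outputs these $n^2+2$ features and their sums over $E$-successors. Expanding the square gives
$$\kappa(S,T)=e(S)e(T)-2\sum_ie_{ii}(S)e_{ii}(T)+\sum_{i,l}e_{il}(S)e_{il}(T)+e'(S)e(T)+e(S)e'(T).$$
So the left side of (5) is bilinear in the two embeddings.

**Reduction to a covering problem.** Consider any equivalent monotonic GNN with a monotonically increasing scoring function of dimension $d$. Build a dataset with the following constants, for all $P,Q\subseteq[n]$:

- $c_P$ has the $n$ unary predicates indexed by $P\cup\{n+i\mid i\in[n]\setminus P\}$;
- $a_P$ has the profile $\{(E,c_P)\}$;
- $b_Q$ has the profile $\{(E,c_P)\mid |P\cap Q|=1\}$.

For $j\in[d]$, let $F_j=\{(P,Q)\mid\mathbf v^{a_P}[j]>\mathbf v^{b_Q}[j]\}$. By Lemma 1, no $F_j$ contains a pair with $|P\cap Q|=1$.

We have $\kappa(S_{c_P},S_{c_Q})=(1-|P\cap Q|)^2$. So if $P\cap Q=\emptyset$, then (5) shows that $R(a_P,c_Q)$ is derived and $R(b_Q,c_Q)$ is not. As the scoring function is monotonically increasing, $\mathbf v^{a_P}\not\le\mathbf v^{b_Q}$. The sets $F_j$ therefore cover all $3^n$ disjoint pairs.

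**Counting.** We split each $F_j$ into rectangles and a small remainder, a device familiar from communication complexity (cf. Garg et al. 2018). Sort the sets $P$ by $\mathbf v^{a_P}[j]$, and cut the list into $2^{n/2}$ consecutive groups of size $2^{n/2}$. For each $Q$, the sets $P$ with $(P,Q)\in F_j$ form a final segment of the list. This segment consists of whole groups and at most one partial group.

Over all $Q$, the partial groups account for at most $2^n\cdot2^{n/2}$ pairs. For each group $\mathcal A$, apply Proposition 15 with $\mathcal B=\{Q\mid\mathcal A\times\{Q\}\subseteq F_j\}$. This shows that whole groups account for at most $2^{n/2}\cdot2^n$ disjoint pairs in total.

Thus each $F_j$ contains at most $2\cdot2^{3n/2}$ disjoint pairs, and
$$d\ge\frac{3^n}{2\cdot2^{3n/2}}=\frac12\Big(\frac98\Big)^{n/2}.\qquad∎$$
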